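\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Multidimensional Sorting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Safak (2020) extends Becker's sorting theorem to agents with several attributes, when the complementarity between each firm attribute and each worker attribute has a fixed sign. I give a short, direct proof of this extension, with no stochastic order, cone duality, or fixed point theorem. The main step is an induction that moves the smallest group of couples holding an extreme value of an attribute to the next value. The proof covers arbitrary type distributions and every positive Borel output function of this kind for which the planner's value is finite. Weak and within-group sorting are understood up to a null set of couples, and the existence of a weakly sorted optimum is proved when types are countable or output is upper semicontinuous. Two examples show that the statement is false if either of these qualifications is simply dropped.
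\end{abstract}

\section*{Introduction}

Becker (1973) shows that a planner should match high types with high types when types are scalar and complementary. Safak (2020, Proposition 1) extends this result to firms and workers with several attributes. The firm-worker attribute pairs in a set $P$ are complements, those in a set $N$ are substitutes, and the others do not interact. The extension has two parts. First, some optimal matching satisfies \emph{weak sorting}: no two couples are ordered the wrong way in one attribute pair without being ordered the right way in another. Second, a matching that satisfies \emph{global sorting}, meaning that it sorts every attribute pair in $P$ positively and every pair in $N$ negatively, is optimal. Under strict complementarities, every optimal matching is weakly sorted, and it is globally sorted whenever global sorting is feasible.

In this paper, I prove both parts directly, for arbitrary type distributions and positive Borel output with a finite planner's value. The original argument works with countably many types. For general distributions, the statement needs two qualifications. A null set of couples must be disregarded in weak and within-group sorting. Also, an optimum need not exist, so the existence claim in the first part is proved when types are countable or output is upper semicontinuous. The second part needs neither qualification.

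The difficulty lies in the second part. Consider the following market from Safak (2020), in which every agent has a cognitive skill and a social skill, and let output be $x_cy_c+x_sy_s$.
\begin{center}
\begin{tabular}{l|cccc|c}
Firms & $(10,10)$ & $(10,20)$ & $(20,10)$ & $(20,20)$ & Output\\ \hline
Workers in matching A & $(10,10)$ & $(10,20)$ & $(20,10)$ & $(20,20)$ & 2000\\
Workers in matching B & $(10,20)$ & $(20,20)$ & $(10,10)$ & $(20,10)$ & 1800
\end{tabular}
\end{center}
Matching A is globally sorted and matching B is not, yet no swap of partners between two couples raises the output of B. The usual proof of Becker's theorem, which removes inversions one at a time, therefore does not carry over. One also cannot apply Becker's theorem to each attribute pair separately, because a general output function is not a sum over these pairs.

My approach is to keep the matchings fixed and to change the agents. Lower the cognitive skill of the last two firms from 20 to 10. This costs 400 under A and only 300 under B, because under A these firms employ the workers with the highest cognitive skill. The lead of A has shrunk, and A is still globally sorted. After a few such steps all firms are alike, all workers are alike, and the lead is zero. Hence the lead was nonnegative at the start. A suitable step is always available: among the groups of couples that hold the highest or the lowest value of some attribute, move the smallest.

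This settles finite markets. Sampling a finite chain of couples gives the result for general distributions, and adding coordinatewise medians to the sample gives the strict version. The first part needs only a swap and a tie-breaking rule. Section~\ref{sec:1} states the result, Section~\ref{sec:2} explains the two qualifications, and the Appendix contains the proofs.

\section*{Related Arguments in the Literature}

The only earlier proof that I know is that of Safak (2020). It introduces a stochastic order on matchings, characterizes this order by cone duality, obtains undominated matchings from Kakutani's theorem, and then compares dominant with undominated matchings. None of these steps is needed here. The present proof also replaces two steps that are incomplete there. That paper asserts without further argument that a globally sorted matching can be reached from any other by concordance improving transfers; by its Lemma 1, this assertion is equivalent to the optimality being proved. It also infers a violation of weak sorting from a violation of global sorting, an inference that fails for matching B. I keep its telescoping identity (Lemma~\ref{lem:1} below) and the ideas of its proofs of statements 1.a and 1.b.

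In the language of optimal transport, Lemma~\ref{lem:2} below says that a globally sorted set is cyclically monotone. For totally ordered couples this is the classical rearrangement inequality; see Lorentz (1953), and Luo and Yang (2026) for a recent treatment of ordered supports in several dimensions. Globally sorted couples need not be totally ordered, as matching A shows. The induction was suggested by the contraction of median graphs (Mulder, 1978), and the preservation of two-variable constraints by medians is familiar from satisfiability (Schaefer, 1978). I have not seen either idea applied to this sorting problem, and I use no theorem from these papers.

The chain that leads from finite markets to distributions is due to Beiglb\"ock (2015); see also Ehrlacher et al.\ (2026). Because output is positive, taking expectations replaces their use of the ergodic theorem. The swap along a joint distribution of couples follows Beiglb\"ock et al.\ (2009). Breaking ties with a second objective is standard in optimal transport (Ambrosio and Pratelli, 2003).

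\section{The Matching Model and the Sorting Result}\label{sec:1}

The model is that of Safak (2020).

\textit{Agents:} Firm types $x\in\mathbb{R}^K$ and worker types $y\in\mathbb{R}^L$ have Borel probability distributions $F$ and $G$. I say that \emph{types are countable} if both are concentrated on countable sets. A \emph{couple} is a point $z=(x,y)$.

\textit{Matching Distribution:} A matching is a distribution $M$ of couples with marginals $F$ and $G$. Its closed support is $\supp(M)$, and $\mathcal{M}(F,G)$ is the set of all matchings.

\textit{Output Function:} The couple $(x,y)$ produces $Q(x,y)\in(0,\infty)$.

\textit{Planner's Problem:} A \emph{solution} is a matching that attains
\[
V=\sup_{M\in\mathcal{M}(F,G)}\int Q\,dM .
\]

\begin{assumption}\label{as:1}
$Q$ is Borel measurable and $V<\infty$.
\end{assumption}

This assumption is maintained throughout, and it only makes the planner's problem meaningful. If $V=\infty$, some mixture of matchings has infinite output, and so does its average with any matching whatsoever.

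Fix disjoint sets $P,N\subseteq\{1,\dots,K\}\times\{1,\dots,L\}$. Let $s_{ij}$ equal $1$ on $P$, $-1$ on $N$, and $0$ elsewhere.

\begin{defn}
For $x_i'>x_i$ and $y_j'>y_j$, with all other attributes held fixed, consider the cross difference
\[
Q(x_i',y_j')-Q(x_i,y_j')-Q(x_i',y_j)+Q(x_i,y_j).
\]
The function $Q$ is \emph{P,N modular}, written $Q\in\mathbb{C}(P,N)$, if every such difference is nonnegative for $(i,j)\in P$, nonpositive for $(i,j)\in N$, and zero otherwise. It is \emph{strictly} P,N modular, written $Q\in\mathbb{C}_+(P,N)$, if in addition the differences for $P$ and $N$ are never zero.
\end{defn}

\begin{defn}
For couples $z=(x,y)$ and $z'=(x',y')$, let
\[
d_{ij}(z,z')=s_{ij}(x_i-x_i')(y_j-y_j').
\]
The two couples are \emph{concordant} if all $d_{ij}\geq0$. They are \emph{discordant} if all $d_{ij}\leq0$ and some $d_{ij}<0$.\footnote{Safak (2020) calls these pairs P,N weak concordant and N,P concordant, respectively. A pair of couples may be neither.}
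\end{defn}

Say that $M$ \emph{gives no mass} to pairs of a given kind if any two random couples, each with distribution $M$ and independent or not, form such a pair with probability zero. When types are countable, this just says that no two couples of positive mass form such a pair.

\begin{defn}\label{def:3}
A matching $M$ satisfies

\noindent\textbf{(a)} \emph{global P,N sorting} if any two couples in $\supp(M)$ are concordant;

\noindent\textbf{(b)} \emph{within-group P,N sorting} if, for each $(i,j)$, it gives no mass to pairs that differ only in $x_i$ and $y_j$ and have $d_{ij}<0$;

\noindent\textbf{(c)} \emph{weak P,N sorting} if it gives no mass to discordant pairs.
\end{defn}

When the couples $z$ and $z'$ swap partners, output changes by
\[
\Delta_Q(z,z')=Q(x,y')+Q(x',y)-Q(x,y)-Q(x',y').
\]

\begin{lem}\label{lem:1}
Let $Q\in\mathbb{C}(P,N)$. Then $\Delta_Q(z,z')\leq0$ if all $d_{ij}(z,z')\geq0$, and $\Delta_Q(z,z')\geq0$ if all $d_{ij}(z,z')\leq0$. If $Q\in\mathbb{C}_+(P,N)$ and $z,z'$ are discordant, then $\Delta_Q(z,z')>0$.
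\end{lem}

The next lemma passes from two couples to any finite number. It is the main step.

\begin{lem}\label{lem:2}
Let $Q\in\mathbb{C}(P,N)$, and let $(x^1,y^1),\dots,(x^n,y^n)$ be pairwise concordant couples, not necessarily distinct. For every permutation $\sigma$,
\[
\sum_{k=1}^n\bigl\{Q(x^k,y^k)-Q(x^k,y^{\sigma(k)})\bigr\}\geq0 .
\]
\end{lem}

The last lemma is the usual existence statement. It does not involve sorting, and it is used only for statement 1.c.

\begin{lem}\label{lem:3}
If types are countable or $Q$ is upper semicontinuous, then solutions exist, and for every bounded continuous $Q_0$ one of them maximizes $\int Q_0\,dM$ among all solutions.
\end{lem}

\begin{prop}[Multidimensional Sorting; Safak, 2020]\label{prop:1}
Let $F$ and $G$ be arbitrary, let $P$ and $N$ be disjoint, and let Assumption~\ref{as:1} hold.

\noindent\textbf{1.a)} Weak P,N sorting implies within-group P,N sorting.

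\noindent\textbf{1.b)} If $Q\in\mathbb{C}_+(P,N)$, all solutions satisfy weak P,N sorting.

\noindent\textbf{1.c)} If $Q\in\mathbb{C}(P,N)$, and types are countable or $Q$ is upper semicontinuous, some solution satisfies weak P,N sorting.

\noindent If, moreover, some $M\in\mathcal{M}(F,G)$ satisfies global P,N sorting, then the following hold.

\noindent\textbf{2.a)} If $Q\in\mathbb{C}_+(P,N)$, all solutions satisfy global P,N sorting.

\noindent\textbf{2.b)} If $Q\in\mathbb{C}(P,N)$, then $M$ is a solution.
\end{prop}

\section{Sorting with a Continuum of Types}\label{sec:2}

In this section, I compare Proposition~\ref{prop:1} with the original wording. Nothing here is used in its proof.

Safak (2020) defines weak sorting through pairs with positive mass and within-group sorting through the support. Definition~\ref{def:3} treats the two alike. For a Borel set $B$ of pairs, either some joint distribution with both marginals $M$ gives $B$ positive probability, or there is a set $S$ with $M(S)=1$ and $(S\times S)\cap B=\emptyset$ (Beiglb\"ock et al., 2009, Proposition 2.1, based on work of Kellerer). Thus Definition~\ref{def:3} says that, once a null set of couples is deleted, no offending pair remains. The deletion cannot be avoided.

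\begin{example}
Let $K=L=2$, $P=\{(1,1),(2,2)\}$, $N=\emptyset$, and $Q(x,y)=e^{x_2+y_2}\in\mathbb{C}(P,N)$. With $t$ uniform on $[-1,1]$, let firms be distributed as $(1_{\{t>0\}},t)$ and workers as $(1_{\{t<0\}},t)$. By the Cauchy--Schwarz inequality, the only solution matches equal values of $t$. Letting $t$ tend to $0$ from each side shows that its closed support contains $((1,0),(0,0))$ and $((0,0),(1,0))$. These couples differ only in $x_1$ and $y_1$, and $d_{11}=-1$. Hence 1.a and 1.c cannot both hold if within-group sorting is required on the whole closed support.
\end{example}

The original statement of 1.c has no existence hypothesis. However, P,N modularity alone does not guarantee a solution. The next example places a familiar discontinuity (Beiglb\"ock et al., 2009, Example 1.3) inside a P,N modular function.

\begin{example}
Let $K=L=2$, let $P$ contain all four attribute pairs, and let both sides be distributed as $(t,-t)$ with $t$ uniform on $[0,1]$. Let $h(x)\in\{-1,0,1\}$ be the sign of $x_1+x_2$, and set
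\[
Q(x,y)=2+h(x)h(y)+e^{-|x_1-y_1|}\,1_{\{h(x)=h(y)=0,\ x_1\neq y_1\}} .
\]
The term $h(x)h(y)$ contributes a nonnegative amount to every cross difference. The last term is less than $1$ and is nonzero at no more than one of the four corners. When it is nonzero at a corner, $h$ rises by $1$ on each side, so $h(x)h(y)$ contributes $1$. Thus $Q\in\mathbb{C}(P,N)$. Every matching produces less than $3$, while the output from matching $t$ with $t+\varepsilon$ modulo $1$ tends to $3$ as $\varepsilon\downarrow0$. There is no solution.
\end{example}

The original definition of weak sorting can also be read more narrowly, as excluding only discordant couples that each have positive mass. Under that reading, 1.c holds in every market that has a solution at all.

\begin{cor}\label{cor:1}
Let $Q\in\mathbb{C}(P,N)$ satisfy Assumption~\ref{as:1}. If a solution exists, then there is one in which no two couples of positive mass are discordant.
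\end{cor}

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Let $x^{[i]}$ take its first $i$ coordinates from $x'$ and the others from $x$, and define $y^{[j]}$ likewise. Telescoping gives
\[
-\Delta_Q(z,z')=\sum_{i=1}^K\sum_{j=1}^L\Bigl\{Q(x^{[i]},y^{[j]})-Q(x^{[i-1]},y^{[j]})-Q(x^{[i]},y^{[j-1]})+Q(x^{[i-1]},y^{[j-1]})\Bigr\}.
\]
Only $x_i$ and $y_j$ vary in the $(i,j)$ term. This term therefore vanishes when $d_{ij}=0$. Otherwise it has the sign of $d_{ij}$, weakly if $Q\in\mathbb{C}(P,N)$ and strictly if $Q\in\mathbb{C}_+(P,N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Use induction on the number of distinct values in the list, summed over the $K+L$ attributes. If every attribute is constant, the sum is zero. Otherwise, each nonconstant attribute has two \emph{extreme groups}: the set of indices $k$ at which it is highest, and the set at which it is lowest. Among all extreme groups of all these attributes, let $H$ have the fewest members. The statement is symmetric in firms and workers, and an attribute may be negated together with its signs $s_{ij}$. So assume that $H$ is the group on which $x_i$ is highest.

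I claim that
\begin{equation}\label{eq:1}
s_{ij}y_j^k\geq s_{ij}y_j^l\qquad\text{for all }k\in H\text{ and all }j,l.
\end{equation}
If this fails for some $k\in H$ and some $j$, the indices that maximize $s_{ij}y_j$ form an extreme group $H'$ that omits $k$. Each $l\in H'$ has $s_{ij}(y_j^l-y_j^k)>0$, so concordance gives $x_i^l\geq x_i^k$, and hence $l\in H$. Then $H'$ is smaller than $H$, a contradiction.

For $k\in H$, lower $x_i^k$ to the second highest value of $x_i$, and leave everything else unchanged. Call the resulting firms $\tilde x^1,\dots,\tilde x^n$. By (\ref{eq:1}), the couples $(x^k,y^k)$ and $(\tilde x^k,y^{\sigma(k)})$ are concordant for every $k$, so Lemma~\ref{lem:1} gives
\[
Q(x^k,y^k)-Q(x^k,y^{\sigma(k)})\geq Q(\tilde x^k,y^k)-Q(\tilde x^k,y^{\sigma(k)}).
\]
No comparison between values has been reversed, so the couples $(\tilde x^k,y^k)$ are pairwise concordant. They take one value fewer. By induction, the right-hand sides have a nonnegative sum.
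\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
If types are countable, give them the discrete topology, which makes $Q$ continuous. On Polish type spaces, $\mathcal{M}(F,G)$ is weakly compact, and $M\mapsto\int f\,dM$ is upper semicontinuous for every bounded upper semicontinuous $f$ (Villani, 2009, Chapter 4). For bounded $Q$, the solutions therefore form a nonempty compact set, on which $\int Q_0\,dM$ attains its maximum.

The same argument applies to unbounded $Q$ once $\int\min\{Q,n\}\,dM\to\int Q\,dM$ uniformly in $M$. Suppose that this fails. Then there are $\delta>0$ and measures $R_n$, each the restriction of a matching to $\{Q>n\}$, with $\int Q\,dR_n\geq\delta$. The mass of $R_n$ is at most $V/n$, so its marginals have densities $f_n,g_n\leq1$ with respect to $F,G$ that tend to zero in mean. Fix a matching $M$ with $\int Q\,dM>V-\delta$. The measure $R_n+(1-f_n(x))(1-g_n(y))M$ has marginals at most $F$ and $G$, and pairing the remaining agents at random completes it to a matching. By dominated convergence,
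\[
V\geq\delta+\int(1-f_n)(1-g_n)Q\,dM\longrightarrow\delta+\int Q\,dM>V,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]\

\noindent\textbf{1.a)} If two couples differ only in $x_i$ and $y_j$ and have $d_{ij}<0$, then every other $d_{pq}$ is zero. So they are discordant.

\medskip
\noindent\textbf{1.b)} Suppose that a matching $M$ violates weak sorting. Take random couples $Z,Z'$, each with distribution $M$, such that the event $A$ that they are discordant has positive probability. Swap their partners on $A$, and let $\tilde M$ be the average of the distributions of the two resulting couples. Then $\tilde M\in\mathcal{M}(F,G)$ and
\begin{equation}\label{eq:2}
\int Q\,d\tilde M=\int Q\,dM+\tfrac12\,\mathbb{E}\bigl[\Delta_Q(Z,Z')1_A\bigr].
\end{equation}
By Lemma~\ref{lem:1}, the last term is nonnegative for $Q\in\mathbb{C}(P,N)$ and positive for $Q\in\mathbb{C}_+(P,N)$. In the second case $M$ is not a solution.

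\medskip
\noindent\textbf{1.c)} The function $Q_0(x,y)=3KL+\sum_{i,j}s_{ij}\arctan(x_i)\arctan(y_j)$ is positive, bounded, continuous, and strictly P,N modular. By Lemma~\ref{lem:3}, choose a solution $M$ that maximizes $\int Q_0\,dM$ among solutions. If $M$ violated weak sorting, then (\ref{eq:2}), applied to $Q$ and to $Q_0$, would make $\tilde M$ a solution with a larger integral of $Q_0$.

\medskip
\noindent\textbf{2.b)} Let $M$ be globally sorted and let $M'$ be any matching. Draw $X_1$ from $F$. Successively, draw $Y_k$ from the conditional distribution of $M$ given the firm $X_k$, and draw $X_{k+1}$ from the conditional distribution of $M'$ given the worker $Y_k$. Since $M$ and $M'$ have the same marginals, the couples $Z_k=(X_k,Y_k)$ form a stationary sequence with distribution $M$, and each $Z_k'=(X_{k+1},Y_k)$ has distribution $M'$.

Almost surely $Z_1,\dots,Z_{n+1}$ lie in $\supp(M)$, so they are pairwise concordant. Their members can be rematched as $Z_1',\dots,Z_n',(X_1,Y_{n+1})$. Lemma~\ref{lem:2} and $Q(X_1,Y_{n+1})>0$ give
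\[
\sum_{k=1}^{n+1}Q(Z_k)\geq\sum_{k=1}^nQ(Z_k').
\]
Taking expectations yields $(n+1)\int Q\,dM\geq n\int Q\,dM'$ for every $n$. Hence $M$ is a solution.

\medskip
\noindent\textbf{2.a)} Now let $Q\in\mathbb{C}_+(P,N)$, let $M'$ be a solution, and keep the sequence above. It is enough to prove:
\begin{quote}
$(*)$ A couple $c$ that is concordant with all of $\supp(M)$ is concordant with all of $\supp(M')$.
\end{quote}
Indeed, applying $(*)$ to each $c\in\supp(M)$ shows that every couple in $\supp(M')$ is concordant with all of $\supp(M)$. Applying it next to each $c\in\supp(M')$ shows that $M'$ is globally sorted.

To prove $(*)$, let $W_k$ be the coordinatewise median of $Z_k$, $Z_{k+1}$, and $c$. Fix $(i,j)\in P\cup N$, and plot each couple at the point $(x_i,s_{ij}y_j)$ of the plane. By concordance, the points from $\supp(M)\cup\{c\}$ are totally ordered in the componentwise order. Three facts follow.
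\begin{itemize}
\item[(i)] $W_k$ is plotted at the middle one of $Z_k$, $Z_{k+1}$, and $c$, so it lies in the same totally ordered set.
\item[(ii)] $W_k$ lies in the rectangle spanned by $Z_k$ and $Z_{k+1}$, and $Z_k'$ is its upper left or lower right corner. So $d_{ij}(Z_k',W_k)\leq0$.
\item[(iii)] If $d_{ij}(Z_k',c)<0$, then $c$ lies strictly to the right of $Z_{k+1}$ and strictly below $Z_k$, or strictly to the left of $Z_{k+1}$ and strictly above $Z_k$. Either way $c$ is the middle point, so $d_{ij}(Z_k',W_k)<0$.
\end{itemize}
By (ii), (iii), and Lemma~\ref{lem:1}, the gain $D_k=\Delta_Q(Z_k',W_k)$ is nonnegative, and it is positive whenever $Z_k'$ is not concordant with $c$. By (i), the couples $Z_1,\dots,Z_{n+1},W_1,\dots,W_n$ are pairwise concordant. Rematch the $Z_k$ as in 2.b, and then let each $Z_k'$ swap partners with $W_k$. Applying Lemma~\ref{lem:2} and cancelling the terms $Q(W_k)$ gives
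\[
\sum_{k=1}^{n+1}Q(Z_k)\geq\sum_{k=1}^n\bigl\{Q(Z_k')+D_k\bigr\}.
\]
Both $M$ and $M'$ are solutions, so by stationarity $(n+1)V\geq nV+n\,\mathbb{E}[D_1]$ for every $n$. As $V<\infty$, it follows that $D_1=0$ almost surely. The closed set of couples concordant with $c$ thus has $M'$-probability one, so it contains $\supp(M')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Split a solution into its atomic and atomless parts. If the atomic part is zero, there is nothing to prove. Otherwise its marginals, after normalization, define a market with countable types. That market has a finite value, because each of its matchings can be rescaled and recombined with the atomless part. Replace the atomic part by the rescaled, weakly sorted solution that 1.c provides for this market. Output does not fall, and no two atoms of the resulting matching are discordant.
\end{proof}

\section*{References}

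\noindent [1] Ambrosio, L. and Pratelli, A. Existence and stability results in the $L^1$ theory of optimal transportation. \emph{Lecture Notes in Mathematics} \textbf{1813}, 123--160 (2003).

\noindent [2] Becker, G. S. A theory of marriage: Part I. \emph{Journal of Political Economy} \textbf{81(4)}, 813--846 (1973).

\noindent [3] Beiglb\"ock, M. Cyclical monotonicity and the ergodic theorem. \emph{Ergodic Theory and Dynamical Systems} \textbf{35(3)}, 710--713 (2015).

\noindent [4] Beiglb\"ock, M., Goldstern, M., Maresch, G., and Schachermayer, W. Optimal and better transport plans. \emph{Journal of Functional Analysis} \textbf{256(6)}, 1907--1927 (2009). arXiv:0802.0646.

\noindent [5] Ehrlacher, V., Lelotte, R., and Nenna, L. A land of monotone plenty, bis repetita: from classical to weak optimal transport. arXiv:2606.19516 (2026).

\noindent [6] Lorentz, G. G. An inequality for rearrangements. \emph{American Mathematical Monthly} \textbf{60(3)}, 176--179 (1953).

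\noindent [7] Luo, L. and Yang, J. From cone geometry to Monge structure: local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695 (2026).

\noindent [8] Mulder, H. M. The structure of median graphs. \emph{Discrete Mathematics} \textbf{24(2)}, 197--204 (1978).

\noindent [9] Safak, V. Matching multidimensional types: theory and application. arXiv:2006.14243 (2020).

\noindent [10] Schaefer, T. J. The complexity of satisfiability problems. \emph{Proceedings of the Tenth ACM Symposium on Theory of Computing}, 216--226 (1978).

\noindent [11] Villani, C. Optimal transport: old and new. \emph{Springer} (2009).

\end{document}
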